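# The Limits of Power Iteration and Krylov Methods in Φ-Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard no-Φ-regret algorithms solve a fixed-point equation in every round. For internal regret, Greenwald, Li, and Schudy replaced this solve by one step of power iteration. They asked whether the idea extends to other sets Φ, and whether a more sophisticated iterative solver would do better. We study both questions in the worst case over sets of $m$ stochastic matrices. Our main result is that the best regret that one step of power iteration per round can guarantee over $T$ rounds is $\Theta(T^{3/5}(\log m)^{2/5})$. The lower bound allows any rule for weighting the matrices, any schedule of restarts, and any fixed damping factor.

We then consider all block Krylov methods that take $k$ steps per round with blocks of at most $T$ vectors. Their best guarantee is $\Theta\big(\sqrt{T\log m\,(1+(\log T)/k)}\big)$. Finally, for $k\le\sqrt T/9$, we give a set Φ on which exact fixed points yield regret at most $\sqrt T$, while every such method suffers $\Omega(T^{2/3}/k^{1/3})$. All three lower bounds use exponentially many actions, and the first two assume $T^{30}\le m\le e^{\sqrt T}$.

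## 1 Introduction

In an online decision problem, an agent repeatedly chooses a mixed action and then learns the reward of every pure action. Its Φ-*regret* is the most it could have gained by applying one transformation from a set Φ to all of its choices [GJ03]. Internal regret, which leads to correlated equilibrium [FV97, HMC00], is a special case.

The standard algorithm keeps weights on the $m$ transformations and plays a fixed point of their weighted average [GGM08]. With exponential weights, its regret after $T$ rounds is $O(\sqrt{T\log m})$. The fixed point is often the most expensive part, and implementations may approximate it by power iteration [ZFS24].

Building on Young [You04], Greenwald, Li, and Schudy [GLS08] proved that one step of power iteration per round gives internal regret $O(\sqrt n\,T^{9/10})$ with $n$ actions. They also analyzed a multithreaded algorithm that spreads each fixed-point computation over many rounds. They observed that their iteration can cycle for other sets Φ, and they asked whether a solver such as biconjugate gradient would improve on it.

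For general Φ, Zhang *et al.* [ZAFS24] showed that an average of $j$ iterates is within $O(1/j)$ of being fixed. Thus $\sqrt T$ iterations per round preserve the optimal rate. Combining this with multithreading gives regret of order $T^{2/3}$ at one iteration per round (see Section 4). In the other direction, Hazan and Kale [HK07] showed that a no-regret learner can be used to compute an approximate fixed point. That reduction charges the learner for one fixed point over the whole horizon. It does not determine the cost of following a fixed point that moves.

Our first contribution determines this cost for power iteration. With occasional restarts, one step per round gives regret $O(T^{3/5}(\log m)^{2/5})$ for every set of $m$ stochastic matrices. *No choice of weights, restarts, or fixed damping factor improves on this rate.* Moreover, such a learner needs $\Omega((T/\log m)^{1/8})$ steps per round to match exact fixed points.

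Our second contribution concerns block Krylov methods, which may store all earlier products and combine them linearly. With $k$ steps per round, their best guarantee is $\Theta\big(\sqrt{T\log m\,(1+(\log T)/k)}\big)$. They therefore beat power iteration by a polynomial factor, but need $\Theta(\log T)$ steps per round to reach the optimal rate.

Our third contribution shows that this logarithmic price is special to guarantees stated in terms of $\log m$. On some sets Φ that admit a better rate, Krylov methods need $\Omega(\sqrt T)$ steps per round to match exact fixed points.

The lower bounds apply to the two classes of learners defined in Section 2, and use exponentially many actions. The first two assume $T^{30}\le m\le e^{\sqrt T}$. Restricting iterates to a span is a standard model in optimization [NY83], and was recently used for projection-free online learning by Weibel *et al.* [WGKT26].

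Section 2 defines the model. Sections 3 and 4 state the results. Section 5 develops the shared tools, which Sections 6 and 7 apply to power iteration and to Krylov methods. Section 8 lists what remains open.

## 2 Formalism

An *instance* consists of a finite set $A$ of pure actions, a starting mixed action $q_0$, and a set $\Phi=\{\phi_1,\dots,\phi_m\}$ of row-stochastic matrices indexed by $A$. Mixed actions are row vectors. In round $t=1,\dots,T$, the learner chooses a mixed action $q_t$. The adversary, knowing $q_t$, then reveals a reward vector $\pi_t\in[0,1]^A$. Define

$$r_t(a)=q_t\phi_a\pi_t-q_t\pi_t,\qquad \mathrm{Reg}_T=\max_{1\le a\le m}\sum_{t=1}^T r_t(a).$$

The learner knows $T$ and the instance, and may randomize. For a deterministic learner, each of our lower bounds is attained by a fixed sequence of rewards.

For a probability vector $w$ on Φ, let $P(w)=\sum_a w(a)\phi_a$. The *residual* of $q$ is $\rho(q,w)=\|qP(w)-q\|_1$. Writing $\bullet$ for the dot product, we have

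$$w\bullet r_t\le\tfrac12\rho(q_t,w),\tag{1}$$

with equality when $\pi_t$ is the indicator of the positive entries of $q_tP(w)-q_t$. Stochastic matrices do not increase the $L_1$-norm, so

$$\|qP(w)^j-q\|_1\le j\,\rho(q,w).\tag{2}$$

**Definition 1** *A $k$-step* power-iteration learner *fixes a damping factor $\alpha\in(0,1]$ and keeps one mixed action $q$, initially $q_0$. In each round it performs $k$ updates*

$$q\leftarrow(1-\gamma)\big((1-\alpha)q+\alpha\,qP(p)\big)+\gamma q_0$$

*and plays the result. The weights $p$ and the restart probability $\gamma\in[0,1]$ are chosen afresh for each update, and may depend on the entire history.*

**Definition 2** *A $k$-step* Krylov learner *keeps a subspace $V\subseteq\mathbb R^A$, initially spanned by $q_0$. In one step, it selects at most $T$ vectors $u\in V$, and enlarges $V$ by the products $u\phi_a$ for all selected $u$ and all $a$. In each round it takes $k$ steps and then plays any mixed action in $V$.*

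Every power-iteration learner is a Krylov learner. Definition 2 places no limit on memory or on how coefficients are computed. The iterates of unpreconditioned biconjugate gradient and GMRES, with any warm start from $V$, stay in $V$.

Throughout, $1\le k\le T$, and logarithms are natural unless marked. The letter $c$ denotes a positive absolute constant that may change between uses. In lower bounds, $T$ exceeds an absolute constant.

## 3 Power iteration

Algorithm 1 combines exponential weights with a small probability of restarting. The restarts prevent the cycling noted in [GLS08].

**Algorithm 1** Restarted power iteration

> Let $\gamma=((\log m)/T)^{2/5}$ and $\eta=\gamma^{3/2}$. Let $p_0$ be uniform. In round $t$:
>
> 1. Play $q_t=(1-\gamma)q_{t-1}P(p_{t-1})+\gamma q_0$.
> 2. Observe $\pi_t$, and set $p_t(a)\propto p_{t-1}(a)e^{\eta r_t(a)}$.

**Theorem 3** *On every instance with $1\le\log m\le T$, Algorithm 1 guarantees*

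$$\mathrm{Reg}_T\le4\,T^{3/5}(\log m)^{2/5}.$$

Our main theorem shows that this is the best possible order.

**Theorem 4** *Let $T^{30}\le m\le e^{\sqrt T}$. There are an instance with $m$ transformations and an adversary against which every $k$-step power-iteration learner has*

$$\mathbb E\,\mathrm{Reg}_T\ge c\,T^{3/5}(\log m)^{2/5}k^{-4/5}.$$

## 4 Multithreaded algorithm and Krylov learners

A learner with several vectors can run power iteration on several time scales. For probability vectors $v,v'$, let

$$d(v,v')=\arccos\sum_a\sqrt{v(a)v'(a)}.$$

This is the spherical distance between $\sqrt v$ and $\sqrt{v'}$. Following the great circle gives, for every $K$, probability vectors $v=v_0,\dots,v_K=v'$ with consecutive distances $d(v,v')/K$. To *move* a pair $(x,v)$ to $v'$ in $K$ steps is to compute the pair

$$\big(xP(v_1)\cdots P(v_K),\;v'\big).$$

Here weights may also be placed on the identity matrix, and $\mathrm{id}$ denotes the point mass on it.

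Algorithm 2 has one thread for each dyadic time scale, and its weight update penalizes movement on all of these scales. Hierarchies of time scales were used for swap regret, in a different way, in [DDFG24, PR24].

**Algorithm 2** Multithreaded power iteration

> Let $h=\lfloor\log_2T\rfloor$, $\mu=\frac12\sqrt{T/\log m}$, and $\lambda=3\sqrt{T/(8k(h+1)\log m)}$. Put $\lambda_0=\mu+\lambda$, and $\lambda_\ell=\lambda$ for $1\le\ell\le h$. Let $p_0$ be uniform. In round $t$, with $s=t-1$:
>
> 1. Each thread $\ell\in\{0,\dots,h\}$ with $2^\ell\mid s$ starts a job. Its input is the latest output of thread $\ell+1$, or $(q_0,\mathrm{id})$ if there is none. The job moves this pair to $p_s$ in $k2^\ell$ steps.
> 2. Every thread performs $k$ steps of its job.
> 3. Play the mixed action $q_t$ just output by thread 0, and observe $\pi_t$.
> 4. With both sums taken over those $\ell$ for which $2^\ell\mid t$, set
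> $$p_t(a)\propto\exp\left(\frac{r_t(a)+\sum_\ell\lambda_\ell\log p_{t-2^\ell}(a)}{\sum_\ell\lambda_\ell}\right).$$

**Theorem 5** *Algorithm 2 is a $k$-step Krylov learner that selects $h+1$ vectors per step. On every instance with $m\ge3$, it guarantees*

$$\mathrm{Reg}_T\le\sqrt{T\log m}\,\Big(1+\sqrt{18(h+1)/k}\Big).$$

**Theorem 6** *Let $T^{30}\le m\le e^{\sqrt T}$. There are an instance with $m$ transformations and an adversary against which every $k$-step Krylov learner has*

$$\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{T\log m\,\big(1+(\log T)/k\big)}.$$

The gap becomes polynomial when the learner is compared with what exact fixed points achieve on the same set Φ.

**Theorem 7** *Let $k\le\sqrt T/9$. There is an instance on which exponential weights with exact fixed points guarantees $\mathrm{Reg}_T\le\sqrt T$, while an adversary forces every $k$-step Krylov learner to have*

$$\mathbb E\,\mathrm{Reg}_T\ge c\,T^{2/3}k^{-1/3}.$$

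This order is tight whenever the weights can be learned with external regret at most $\sqrt t$ for every horizon $t$. To see this, we combine [GLS08] with [ZAFS24]. Run two copies of the weight learner on alternating blocks of $B$ rounds, giving each the average reward of its block. While a copy with weights $p$ is idle, average the vectors $q_0P(p)^j$ over $0\le j<kB$. This average has residual at most $2/(kB)$; play it throughout that copy's next block. The regret is $O(B+\sqrt{BT}+T/(kB))$, which is $O(T^{2/3}k^{-1/3})$ for $B=\lceil(T/k^2)^{1/3}\rceil$.

## 5 General Analysis

Both upper bounds compare two matrix products through the laws of two random sequences of transformations. Pollatos and Marchesi [PM26] used such a comparison, with relative entropy, to prove that restarted fixed points are stable.

**Lemma 8** *We have $\|v-v'\|_1\le2d(v,v')$ and $d(v,v')^2\le\mathrm{KL}(v\|v')$. For every mixed action $x$,*

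$$\|xP(v_1)\cdots P(v_N)-xP(v'_1)\cdots P(v'_N)\|_1\le2\Big(\sum_jd(v_j,v'_j)^2\Big)^{1/2}.$$

**Proof:** Write $d=d(v,v')$. Cauchy–Schwarz gives $\|v-v'\|_1\le2\sqrt{1-\cos^2d}\le2d$. Jensen's inequality gives $\mathrm{KL}(v\|v')\ge-2\log\cos d\ge d^2$.

The two products are the expectations of $x\phi_{a_1}\cdots\phi_{a_N}$ under two product measures. Their distance is at most the $L_1$-distance between those measures. With $d_j=d(v_j,v'_j)$, that is at most $2(1-\prod_j\cos^2d_j)^{1/2}\le2(\sum_jd_j^2)^{1/2}$. ■

**The word instance.** Fix $\beta\in(0,1]$; we take $\beta=1$ except in Theorem 7. The pure actions are the words of length at most $T^3$ over $\{0,1,\dots,m\}$, and $q_0$ is the point mass on the empty word. The transformation $\phi_a$ appends the letter $a$ with probability $\beta$, and the letter $0$ otherwise. It leaves words of maximal length unchanged, but no vector in our lower-bound proofs reaches them.

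We write $a_j$ for the $j$th letter from the end of a word, with $a_j=0$ if the word is shorter than $j$. A vector in $\mathbb R^m$ is treated as a function on letters that vanishes at $0$. The expectation of a function $f$ under $q$ is written $q[f]$.

**The adversary.** Assume $T^{30}\le m\le e^T$, and let $\delta=\sqrt{(\log m)/(2T)}$. In round $t$, after $q_t$ is chosen, the adversary draws independent uniform signs $\xi_t(1),\dots,\xi_t(m)$. It sets

$$W_t(a)=\frac1m\prod_{s\le t}(1+\delta\xi_s(a)),\qquad Z_t=\sum_aW_t(a),\qquad w_t=W_t/Z_t.$$

As in [HK07], it rewards the direction of the residual: $\pi_t$ is the indicator of the positive entries of $q_tP(w_t)-q_t$. Write $\rho_t=\rho(q_t,w_t)$. We have $\mathbb EZ_t=1$ and

$$\operatorname{Var}Z_t\le\mathbb E\sum_aW_t(a)^2=\frac{(1+\delta^2)^t}{m}\le m^{-1/2}\le T^{-15}.\tag{3}$$

The next lemma says that in $B$ rounds the weights move a distance of order $\delta\sqrt B$ in a new direction, and that this movement persists.

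**Lemma 9** *Let $B\ge1$ be an integer with $B\delta^2\le1/2$.*

*(a) Let $s+B\le T$. Let $U\subseteq\mathbb R^m$ be a subspace of dimension at most $T^6$, determined by $\xi_1,\dots,\xi_s$ and the learner's coins. With probability at least $1-T^{-2}$, there is $\zeta\perp U$ with $\|\zeta\|_\infty\le1$ and $w_{s+B}\bullet\zeta\ge c\delta\sqrt B$.*

*(b) For an interval $I$ of $B$ rounds, let $\zeta_I(a)=\operatorname{sign}\sum_{s\in I}\xi_s(a)$. There is a number $\kappa\in[\delta\sqrt B/4,\,2\delta\sqrt B]$ such that, with probability at least $1-T^{-2}$, the following holds for all $I$ and all $\tau\le T$. The product $w_\tau\bullet\zeta_I$ is within $T^{-2}$ of a number in $[0,\kappa]$. That number is $0$ if $\tau<\min I$, and $\kappa$ if $\tau\ge\max I$.*

**Proof:** The proof is given in Appendix A. ■

**Lemma 10** *Against this adversary, $\mathbb E\,\mathrm{Reg}_T\ge\frac12\sum_t\mathbb E\rho_t-1$. If $\beta=1$, every Krylov learner has $\mathbb E\rho_t\ge c\delta$ in every round.*

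**Proof:** The process $W_t$ is a martingale, and $r_t$ is determined by the end of round $t$. By the equality case of (1),

$$\mathbb E[Z_T\,\mathrm{Reg}_T]\ge\sum_t\mathbb E[W_T\bullet r_t]=\sum_t\mathbb E[W_t\bullet r_t]=\tfrac12\sum_t\mathbb E[Z_t\rho_t].$$

The first claim follows because $|\mathrm{Reg}_T|\le T$, $\rho_t\le2$, and $\mathbb E|Z_t-1|\le T^{-7}$.

For the second, let $v(a)$ be the probability under $q_t$ that $a_1=a$. Under $q_tP(w_t)$ the last letter has law $w_t$, so $\rho_t\ge\|w_t-v\|_1$. The vector $v$ is chosen before $\xi_t$. Apply Lemma 9(a) with $B=1$ and $U=\operatorname{span}(v)$. ■

To improve on $c\delta$, we must add up evidence from many letters while keeping the test function bounded. We use a Riesz product with imaginary coefficients, a classical device in Fourier analysis [Zyg59].

**Lemma 11** *Let $\beta=1$. Let $y_1,\dots,y_L\in\mathbb R^m$ satisfy $\sum_j\|y_j\|_\infty^2\le1$, and put $y_{L+1}=0$. With $\mathrm i=\sqrt{-1}$, define $g_j=1+\mathrm iy_j$ and*

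$$f'=\prod_{l=1}^Lg_{l+1}(a_l),\qquad H_j=\prod_{l<j}g_{l+1}(a_l)\prod_{j<l\le L}g_l(a_l),$$

$$D_j=\mathrm i\,q_t\big[(y_{j+1}-y_j)(a_j)\,H_j\big].$$

*Then $|f'|\le2$, $|H_j|\le2$, and*

$$\Big|\,\mathrm i\,(w_t\bullet y_1)\,q_t[f']+\sum_{j=1}^LD_j\Big|\le2\rho_t.$$

**Proof:** Let $f=\prod_{l=1}^Lg_l(a_l)$. Each of $f$, $f'$, and $H_j$ uses each $g_l$ at most once, so has modulus at most $\prod_l(1+\|y_l\|_\infty^2)^{1/2}\le\sqrt e<2$.

Appending a letter shifts all earlier letters by one place. Hence $(q_tP(w_t))[f]=(1+\mathrm i\,w_t\bullet y_1)\,q_t[f']$. Changing the factors of $f$ into those of $f'$ one at a time gives $q_t[f']-q_t[f]=\sum_jD_j$. The expression in the lemma is therefore $|(q_tP(w_t)-q_t)[f]|$, which is at most $2\rho_t$. ■

## 6 Analysis of power iteration

**Proof:** [Proof of Theorem 3] The entries of $r_t$ lie in an interval of length one. The exponential-weights bound [CBL06, Theorem 2.2] states that

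$$\mathrm{Reg}_T\le\frac{\log m}{\eta}+\frac{\eta T}{8}+\sum_tp_{t-1}\bullet r_t.\tag{4}$$

Hoeffding's lemma also gives $\mathrm{KL}(p_{s-1}\|p_s)\le\eta^2/8$.

Fix $t$, and let $x_j=q_0P(p_{t-j})\cdots P(p_{t-1})$, with $x_0=q_0$. Unrolling the recursion gives

$$q_t=\sum_{j<t}\gamma(1-\gamma)^jx_j+(1-\gamma)^tx_t.$$

For $j<t$, Lemma 8 yields $\|x_jP(p_{t-1})-x_{j+1}\|_1\le\eta\sqrt{j/2}$. By Jensen's inequality, $\sum_j\gamma(1-\gamma)^j\sqrt j\le\gamma^{-1/2}$. Summation by parts shows that $\sum_{j<t}\gamma(1-\gamma)^j(x_{j+1}-x_j)$ has norm at most $2\gamma$. Thus

$$\rho(q_t,p_{t-1})\le\frac{\eta}{\sqrt{2\gamma}}+2\gamma+2(1-\gamma)^t\le3\gamma+2(1-\gamma)^t.$$

By (1) and (4), $\mathrm{Reg}_T\le(1+\frac18+\frac32)\gamma T+1/\gamma$. This is at most $4\gamma T$ because $\gamma^2T\ge1$. ■

The idea of the lower bound is as follows. A learner with small residuals must append letters whose law is close to the current $w_t$. With only one vector, it cannot revise those letters later. Its word therefore records the past movements of the weights, and appending one more letter shifts the whole record. We build a test that detects this shift in many places at once.

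**Proof:** [Proof of Theorem 4] Let $\sigma=(\delta/k)^{4/5}$. By Lemma 10, it suffices to prove $\sum_t\mathbb E\rho_t\ge c\sigma T$. If $k\ge\delta^{-1/4}$, then $\sigma\le\delta$ and Lemma 10 already gives this. So assume $k<\delta^{-1/4}$, and set

$$N=\lceil\delta^{-2/5}k^{-3/5}\rceil,\qquad J=10^4k^2N,\qquad L=(N+1)J,$$

$$B=\frac J{2k},\qquad\theta=\frac1{\sqrt{NJ}},\qquad\Lambda=\frac J{\alpha k}.$$

Here $\Lambda$ is the number of rounds in which the learner appends $J$ letters on average. We have $T^{-1/2}\le\delta\le T^{-1/4}$ and $B=O(\delta^{-1/2})$, so Lemma 9(b) applies. Its number $\kappa$ satisfies $T^{-2}=o(\kappa)$ and $\kappa\le1$. Direct substitution gives

$$L=\Theta(1/\sigma),\qquad\kappa/k=\Theta(\sigma),\qquad N\theta=\frac1{100k},\qquad L\theta\kappa=O(\delta^{1/4}).\tag{5}$$

Fix any complete run of the learner and the adversary on which the conclusion of Lemma 9(b) holds. We show that $\sum_t\rho_t\ge c\sigma T$ on this run.

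All of the learner's choices are now fixed, and $q_t$ is the law of an auxiliary random word. At each update, this word receives a letter drawn from $p$ with probability $\alpha$, and is then erased with probability $\gamma$. All these draws are independent. Probabilities below refer to this auxiliary process.

If $\alpha kT<2L$, the word always has length less than $4L$ with probability at least $1/2$. Then (2) with $j=4L$ gives $\rho_t\ge1/(4L)$ for every $t$, and we are done. We may therefore assume $(N+1)\Lambda\le T/2$.

*The test.* Fix $t\ge T/2$ with $\rho_t\le1/(100L)$. For $b=1,\dots,N$, choose an interval $I_b$ of $B$ rounds inside

$$\big(t-(b+\tfrac34)\Lambda,\;t-(b+\tfrac14)\Lambda\big].$$

This is possible because $\Lambda/2\ge B$. Let $\zeta_b=\zeta_{I_b}$, and let $\zeta_0=\zeta_{N+1}=0$. Apply Lemma 11 with

$$y_j=\theta\zeta_b\quad\text{for }bJ<j\le(b+1)J,\quad0\le b\le N.$$

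Then $y_1=0$, and $D_j$ vanishes unless $j=bJ$ for some $1\le b\le N+1$. Fix such a $j$, so that $y_{j+1}-y_j=\theta(\zeta_b-\zeta_{b-1})$.

*The age of letter $j$.* The numbers of letters appended in different rounds are independent binomial variables with parameters $k$ and $\alpha$. Extend them by independent copies to rounds $s\le0$. Let $G_b$ be the least number of rounds, counting backward from $t$, in which at least $j-k$ letters are appended. The number appended in those rounds is then between $j-k$ and $j-1$. The law of $G_b$ does not depend on $t$. Put $\tau=t-G_b$.

If $G_b>(b+\frac14)\Lambda$, the count in the last $\lfloor(b+\frac14)\Lambda\rfloor$ rounds is at least $J/4$ below its mean. If $G_b<(b-\frac14)\Lambda$, the count in the last $\lfloor(b-\frac14)\Lambda\rfloor$ rounds is at least $J/4-k\ge J/8$ above its mean. Both counts have variance at most $3NJ$. By Chebyshev's inequality,

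$$\Pr\big[|G_b-b\Lambda|>\Lambda/4\big]\le240N/J\le0.024.\tag{6}$$

Let $E$ be the event that $\tau\ge1$ and no erasure occurs in rounds $\tau+1,\dots,t$. Outside $E$, the word is shorter than $j$, so $a_j=0$. By (2), it follows that $\Pr[E^c]\le L\rho_t\le0.01$.

*The law of letter $j$.* The event $G_b=g$ depends only on the last $g$ rounds. Condition on $\tau$ and on all draws after round $\tau$. On $E$, the word then consists of a prefix with law $q_\tau$ and a fixed suffix, and $a_j$ is one of the last $k$ positions of the prefix.

Form a modified word by drawing this prefix from $q_\tau P(w_\tau)^k$ on $E$, and changing nothing outside $E$. By (2), the law of the modified word is within

$$e_b=k\,\mathbb E\rho_{t-G_b}$$

of $q_t$ in $L_1$-norm, where $\rho_s=0$ for $s\le0$. In the modified word, on $E$, the letter $a_j$ has law $w_\tau$ and is conditionally independent of all other letters. The integrand of $D_j$ has modulus at most $4\theta$. Therefore

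$$\big|D_j-\mathrm i\theta\,\mathbb E[XH_j]\big|\le4\theta e_b,\qquad\text{where }X=\mathbb 1(E)\;w_\tau\bullet(\zeta_b-\zeta_{b-1}),\tag{7}$$

and $H_j$ is evaluated on the modified word.

*The value of $D_j$.* Let $\kappa_b=\kappa$ for $b\le N$, and let $\kappa_{N+1}=0$. If $E$ holds and $|G_b-b\Lambda|\le\Lambda/4$, then $I_b$ has ended by round $\tau$ and $I_{b-1}$ has not begun, whenever these intervals are defined. In that case Lemma 9(b) gives $|X-\kappa_b|\le2T^{-2}$. In every case it gives $|X-\kappa_b|\le2\kappa+2T^{-2}$. By (6) and the bound on $\Pr[E^c]$,

$$\mathbb E|X-\kappa_b|\le0.068\kappa+2T^{-2}.$$

Under $q_tP(w_t)^L$, the mean of $H_j$ is $\prod_{l=2}^L(1+\mathrm i\,w_t\bullet y_l)$. This is $1+o(1)$ by (5), since $|w_t\bullet y_l|\le2\theta\kappa$. Using (2) again,

$$|\mathbb EH_j-1|\le2e_b+2L\rho_t+o(1)\le2e_b+0.02+o(1).$$

Now $|\mathbb E[XH_j]-\kappa_b|\le2\,\mathbb E|X-\kappa_b|+\kappa\,|\mathbb EH_j-1|$. Together with (7), this yields

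$$|D_{bJ}-\mathrm i\theta\kappa_b|\le\theta(\kappa/5+6e_b).$$

*Summation.* Sum this bound over the $N+1\le2N$ values of $b$. Lemma 11 then gives

$$2\rho_t+6k\theta\sum_{b=1}^{N+1}\mathbb E\rho_{t-G_b}\ge\frac{N\theta\kappa}2=\frac{\kappa}{200k}.$$

By (5), the left side is at least $c\sigma$. It is also at least $c\sigma$ when $\rho_t>1/(100L)$, so this holds for all $t\ge T/2$.

Finally, sum over these $t$. Because the law of $G_b$ does not depend on $t$, we have $\sum_t\mathbb E\rho_{t-G_b}\le\sum_{s=1}^T\rho_s$. Since $6k\theta(N+1)\le1$, we obtain $3\sum_s\rho_s\ge c\sigma T/2$. ■

## 7 Analysis of Krylov learners

A Krylov learner can go back to an old vector and append different letters to it. However, it needs about $j$ steps to make the letter $a_j$ depend on new information. The next lemma makes this precise for any $\beta$.

**Lemma 12** *For every round $s$, there is a subspace $U_s\subseteq\mathbb R^m$ of dimension at most $T^6$, determined by the learner's steps through round $s$, with the following property. Suppose $B\ge1$, $j\ge3kB$, and $\zeta\perp U_s$. Then $q_{s+B}[\zeta(a_j)H]=0$ for every function $H$ of the letters other than $a_j$.*

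Before proving the lemma, we use it to derive both lower bounds.

**Proof:** [Proof of Theorem 6] For $k>\log T$, Lemma 10 suffices, so assume $k\le\log T$. Let $h'=\lfloor\frac12\log_2(1/\delta)\rfloor$, which is $\Theta(\log T)$. Fix $t>2^{h'}$. By Lemma 9(a), with probability at least $1/2$ there are vectors $\zeta_1,\dots,\zeta_{h'}$ such that

$$\zeta_\ell\perp U_{t-2^\ell},\qquad\|\zeta_\ell\|_\infty\le1,\qquad w_t\bullet\zeta_\ell\ge c\delta2^{\ell/2}.$$

Set

$$J_\ell=3k2^\ell,\qquad L=J_{h'},\qquad\theta_\ell=\frac1{4\sqrt{h'J_\ell}},\qquad y_j=\sum_{\ell:\,J_\ell\ge j}\theta_\ell\zeta_\ell.$$

If $\ell$ is the least index with $J_\ell\ge j$, summing a geometric series gives $\|y_j\|_\infty\le4\theta_\ell$. Hence $\sum_j\|y_j\|_\infty^2\le\sum_\ell16J_\ell\theta_\ell^2=1$, and Lemma 11 applies.

The difference $y_{j+1}-y_j$ equals $-\theta_\ell\zeta_\ell$ when $j=J_\ell$, and is zero otherwise. By Lemma 12, every $D_j$ is zero. Thus

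$$2\rho_t\ge(w_t\bullet y_1)\,|q_t[f']|\ge c\delta\sqrt{h'/k}\;|q_t[f']|.$$

Under $q_tP(w_t)^L$, the mean of $f'$ is $\prod_{l=2}^L(1+\mathrm i\,w_t\bullet y_l)$, which has modulus at least one. By (2), $|q_t[f']|\ge1-2L\rho_t$. It follows that

$$\rho_t\ge\min\Big\{\frac1{4L},\;c\delta\sqrt{h'/k}\Big\}.$$

Since $L\le3k/\sqrt\delta$, $k\le\log T$, and $\delta\le T^{-1/4}$, the second term is the smaller one for large $T$. Sum over $t>2^{h'}$ and apply Lemma 10. ■

**Proof:** [Proof of Theorem 7] Use the word instance with

$$B=\big\lfloor(T/(72k^2))^{1/3}\big\rfloor\ge1,\qquad J=3kB,\qquad\beta=\frac1{2J},\qquad m=\lceil e^{1/\beta^2}\rceil.$$

Then $\beta=\Theta((kT)^{-1/3})$ and $\beta^{-2}\le\log m\le2\beta^{-2}$. Consequently $1/32\le B\delta^2\le1/2$ and $T^{30}\le m\le e^T$.

The entries of $r_t$ always lie in an interval of length $\beta$. Rescaling (4), exponential weights with exact fixed points has regret at most $\beta\sqrt{(T\log m)/2}\le\sqrt T$.

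Now fix a Krylov learner and a round $t>B$. By Lemma 9(a), with probability at least $1/2$ there is $\zeta\perp U_{t-B}$ with $\|\zeta\|_\infty\le1$ and $z:=w_t\bullet\zeta\ge c$. Let $f_j$ be the value of $\zeta$ at the first nonzero letter among $a_1,\dots,a_j$, or zero if there is none.

Lemma 12 gives $q_t[f_J]=q_t[f_{J-1}]$. Also $(q_tP(w_t))[f_J]=\beta z+(1-\beta)q_t[f_{J-1}]$. Hence

$$\rho_t\ge\beta\,(z-q_t[f_J]).$$

Under $q_tP(w_t)^J$, the mean of $f_J$ is $(1-(1-\beta)^J)z\le z/2$. By (2), $q_t[f_J]\le z/2+J\rho_t$. Therefore $\rho_t\ge\beta z/2-\rho_t/2$, so $\rho_t\ge\beta z/3$. Lemma 10 now gives expected regret at least $c\beta T$. ■

**Proof:** [Proof of Lemma 12] Let $V_r$ be the learner's subspace after $r$ steps. Let $Y_r\subseteq V_{r-1}$ be the span of the vectors selected in those steps, with $Y_r=\{0\}$ for $r\le0$. Every $v\in V_r$ has a representation

$$v(\omega a)=\sum_uu(\omega)\,c_{v,u}(a)\qquad\text{for all words }\omega\text{ and letters }a,\tag{8}$$

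where $u$ ranges over the vectors selected in the first $r$ steps. This holds because $q_0$ vanishes on nonempty words and each product $u\phi_a$ has this form.

Fix such a representation for each vector when it is selected. Let $U_s$ be spanned by the vectors $c_{v,u}$, restricted to the letters $1,\dots,m$, for all $v$ selected in the first $ks$ steps. At most $T^3$ vectors are ever selected, so $\dim U_s\le T^6$. For $\zeta\perp U_s$,

$$\sum_av(\omega a)\zeta(a)=0\qquad\text{for all }v\in Y_{ks}\text{ and all }\omega.\tag{9}$$

By (8), fixing the last letter turns $v\in V_r$ into the vector $\omega\mapsto v(\omega a)$, which lies in $Y_r\subseteq V_{r-1}$. Apply this repeatedly to $q_{s+B}\in V_{k(s+B)}$. For every word $\omega'$ of length $j-1$, the vector $\omega\mapsto q_{s+B}(\omega\omega')$ lies in $Y_{k(s+B)-j+2}$. Since $j\ge kB+2$, it lies in $Y_{ks}$.

By (9), $\sum_aq_{s+B}(\omega a\omega')\zeta(a)=0$ for all $\omega$ and $\omega'$. The function $H$ is constant within each such sum, and words shorter than $j$ contribute nothing. ■

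It remains to analyze Algorithm 2. The penalties in its weight update will pay for the residuals of its threads.

**Proof:** [Proof of Theorem 5] In each step, each thread multiplies one available vector by a convex combination of Φ and the identity. So the algorithm is a Krylov learner.

Define the movement on scale $\ell$ by

$$M_\ell=\sum_{1\le t\le T:\;2^\ell\mid t}d(p_t,p_{t-2^\ell})^2,\qquad M=\sum_{\ell=0}^hM_\ell.$$

By Step 4, the quantity $r_t(a)-\sum_{\ell:2^\ell\mid t}\lambda_\ell\log(p_t(a)/p_{t-2^\ell}(a))$ does not depend on $a$. It therefore equals its average under $p_t$, which gives

$$r_t(a)-p_t\bullet r_t=\sum_{\ell:\,2^\ell\mid t}\lambda_\ell\left(\log\frac{p_t(a)}{p_{t-2^\ell}(a)}-\mathrm{KL}(p_t\|p_{t-2^\ell})\right).$$

Sum over $t$. On each scale the logarithms telescope to at most $\log m$. By Lemma 8 and (1), we also have $p_t\bullet r_t\le d(p_t,p_{t-1})+\frac12\rho(q_t,p_{t-1})$. Since $\sum_td(p_t,p_{t-1})\le\mu M_0+T/(4\mu)$, we get

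$$\mathrm{Reg}_T\le(\mu+(h+1)\lambda)\log m+\frac T{4\mu}-\lambda M+\frac12\sum_t\rho(q_t,p_{t-1}).\tag{10}$$

The action $q_t$ comes from a chain of jobs that begins at $(q_0,\mathrm{id})$. Concatenate their weights into $v_0=\mathrm{id},v_1,\dots,v_N=p_{t-1}$. Since $P(v_0)$ is the identity,

$$q_t=q_0P(v_0)\cdots P(v_{N-1})P(v_N),\qquad q_tP(p_{t-1})=q_0P(v_1)\cdots P(v_N)P(v_N).$$

By Lemma 8, $\frac12\rho(q_t,p_{t-1})\le\sqrt{E_t}$, where $E_t=\sum_jd(v_{j-1},v_j)^2$.

A job of thread $\ell$ that travels distance $d$ contributes $d^2/(k2^\ell)$ to each $E_t$ whose chain contains it. Each output is read by at most two jobs of the thread below, so the job lies in at most $2^\ell$ chains. Thus $\sum_tE_t\le\frac1k\sum_{\text{jobs}}d^2$.

The first two jobs of a thread contribute at most $2(\pi/2)^2<5$ to this last sum. Every later job of thread $\ell$ moves from $p_{s'}$ to $p_s$, where $s-s'$ is $2\cdot2^\ell$ or $3\cdot2^\ell$. Its $d^2$ is at most three times a sum of at most three consecutive terms of $M_\ell$, and each term is used by at most three jobs. Hence $\sum_tE_t\le9(M+h+1)/k$, and

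$$\sum_t\sqrt{E_t}\le3\sqrt{\frac{T(M+h+1)}k}\le\lambda(M+h+1)+\frac{9T}{4\lambda k}.$$

Substituting in (10) cancels $\lambda M$. Since $\log m\ge1$,

$$\mathrm{Reg}_T\le\mu\log m+\frac T{4\mu}+2(h+1)\lambda\log m+\frac{9T}{4\lambda k}.$$

The values of $\mu$ and $\lambda$ give the stated bound. ■

## 8 Discussion

One step of power iteration per round can minimize regret for every finite set of stochastic matrices, and in the range of Theorem 4 its best exponent is $3/5$. The obstacle is that a single iterate retains the effect of old weights. Algorithm 2 avoids this by recomputing its iterates on every time scale. In the same range, no Krylov method improves on its worst-case guarantee by more than a constant factor.

Several questions remain open. Theorem 4 is tight for $k=1$, but we have not determined the exact dependence on $k$. It also assumes a fixed damping factor, so it does not cover the regret-dependent damping of [You04].

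Theorems 5 and 6 count sequential steps. If every vector multiplied is counted separately, they place the cost of the optimal rate between $\Omega(\log T)$ and $O(\log^2T)$ vectors per round.

Finally, the lower bounds concern a worst-case Φ on a very large action set. They say nothing about a particular set such as the internal transformations. They also do not cover methods that leave the Krylov space, such as elimination, preconditioning, or projection.

## A Proof of technical Lemma 9

Let $S$ be a sum of $B$ independent uniform signs, and let $Y$ be the product of the corresponding factors $1+\delta\xi$. Then

$$Y=(1-\delta^2)^{B/2}e^{S\operatorname{artanh}\delta},\qquad(1-\delta^2)^{B/2}\ge\tfrac12,\qquad\operatorname{artanh}\delta\ge\delta.\tag{11}$$

We also use $\mathbb ES^2=B$ and $\mathbb ES^4\le3B^2$. By (3) and Chebyshev's inequality, except with probability $T^{-8}$,

$$\|w_t-W_t\|_1=|Z_t-1|\le T^{-3}\quad\text{for all }t\le T.\tag{12}$$

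*Part (a).* By the Paley–Zygmund inequality and symmetry, each of the events $S\ge\sqrt B/2$ and $S\le-\sqrt B/2$ has probability at least $3/32$. By (11), values of $Y$ on these two events differ by at least $\delta\sqrt B/2$. With $\Delta=\delta\sqrt B/4$, it follows that

$$\Pr[|Y-x|\ge\Delta]\ge3/32\qquad\text{for every real }x.$$

Condition on $\xi_1,\dots,\xi_s$ and the learner's coins. By (3), except with probability $O(T^{-7})$, we have $Z_s\ge0.9$ and $\sum_aW_s(a)^2\le T^{-8}$. Write $W_{s+B}(a)=W_s(a)Y_a$, where the $Y_a$ are independent copies of $Y$. For a fixed $v\in\mathbb R^m$,

$$\|W_{s+B}-v\|_1\ge\Delta\sum_aW_s(a)\,\mathbb 1\big(|Y_a-v(a)/W_s(a)|\ge\Delta\big).$$

The sum has mean at least $0.08$. By Hoeffding's inequality, it is at least $0.05$ except with probability $e^{-cT^8}$.

The $L_1$-ball of radius 3 in $U$ has a $(\Delta/100)$-net of size at most $(1+600/\Delta)^{T^6}$. This is $e^{O(T^6\log T)}$, since $\delta\ge T^{-1/2}$. By a union bound, except with exponentially small probability, $W_{s+B}$ is at distance at least $0.04\Delta$ from this ball.

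Vectors outside the ball are at distance at least 2 from $w_{s+B}$. By (12), the $L_1$-distance from $w_{s+B}$ to $U$ is therefore at least $0.03\Delta$. By linear programming duality, this distance is the maximum of $w_{s+B}\bullet\zeta$ over $\zeta\perp U$ with $\|\zeta\|_\infty\le1$.

*Part (b).* Multiplying the uniform law of a sign $\xi$ by $1+\delta\xi$ gives the law of a sign with mean $\delta$. So $\mathbb E[W_\tau\bullet\zeta_I]$ is the expected sign of a sum of independent signs indexed by $I$, where those up to round $\tau$ have mean $\delta$ and the others have mean zero.

This expectation is zero for $\tau<\min I$. It is nondecreasing in $\tau$, because the sign function is monotone. For $\tau\ge\max I$ it equals

$$\kappa:=\mathbb E[Y\operatorname{sign}S]=(1-\delta^2)^{B/2}\,\mathbb E\sinh(|S|\operatorname{artanh}\delta).$$

Hölder's inequality gives $\mathbb E|S|\ge\sqrt{B/3}$, so $\kappa\ge\delta\sqrt B/4$ by (11). In the other direction,

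$$\kappa\le\mathbb E|Y-1|\le\sqrt{(1+\delta^2)^B-1}\le2\delta\sqrt B.$$

Finally, $W_\tau\bullet\zeta_I$ is a sum of $m$ independent terms, and its variance is at most $T^{-15}$ by (3). It is within $T^{-3}$ of its mean except with probability $T^{-9}$. A union bound over the at most $T^2$ pairs $(I,\tau)$, together with (12), completes the proof. ■
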